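# The Square-Root Threshold for Learning Indices That Rank

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** An index is a weighted bipartite graph from features to categories, used to rank the categories of an instance. Madani and Connor proved that optimizing the accuracy or harmonic rank of an index of constant out-degree is NP-hard, and left its approximability open. We show that on $N$ training instances the best polynomial-time approximation ratio is $N^{1/2\pm o(1)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds for both objectives in two settings: Boolean features with any constant out-degree bound, and nonnegative rational features with no out-degree bound. The hardness persists when an index of out-degree one has accuracy $1-o(1)$. Assuming only $\mathrm P\ne\mathrm{NP}$, we exclude ratio $N^{1/3-\varepsilon}$ for nonnegative integer features, with or without an out-degree bound.

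## 1. Introduction

When categories number in the many thousands, a classifier must be small and quick as well as accurate. Madani and Connor [MC07] proposed learning an *index*, in which each feature votes for a few categories and the categories are ranked by their total vote. They showed that finding the best index of constant out-degree is NP-hard. They asked whether accuracy or loss can be approximated within a constant ratio, and whether the out-degree bound matters.

Their reduction uses two categories, as do the later optimal hardness results for halfspaces [GR09, FGKP09, FGRW12]. With two categories, the majority label already approximates accuracy within a factor of 2. Those results therefore leave open what happens in the many-category regime for which indices were designed.

We determine the exponent of the best ratio in terms of the number $N$ of training instances. We treat two settings: Boolean features with constant out-degree, which is the setting of the proof in [MC07], and nonnegative features with unrestricted out-degree, which is multiclass linear classification. In both, reaching accuracy $N^{-1/2+\varepsilon}$ is NP-hard under randomized reductions, even if one edge per feature suffices for accuracy $1-o(1)$. In both, we give an algorithm with ratio $N^{1/2+o(1)}$. The same ratios hold for harmonic rank. For integer features we also give a deterministic reduction, which excludes ratio $N^{1/3-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$.

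Section 2 defines the problem and states the results. Section 3 gives the algorithms. Section 4 covers earlier work and Section 5 lists what remains open. The hardness proofs are in Appendices A to C.

## 2. The Index Learning Problem

The input is a multiset of $N\ge2$ instances over a feature set $F$ and a set $Y$ of $K\le N$ categories. An instance $x$ has a category $c_x$ and a nonzero vector of nonnegative rational feature values $x[f]$, written in binary. When features are Boolean, we identify this vector with its set of active features. We write $\log$ for the logarithm to base 2.

### 2.1. Indices and Rankings

An index assigns a weight $w_{f,c}\ge0$ to each feature $f$ and category $c$. Pairs of positive weight are its *edges*. It has out-degree at most $d$ if each feature has at most $d$ edges. The score of $c$ on $x$ is
$$s_c(x)=\sum_f w_{f,c}\,x[f].$$
Categories are ordered by decreasing score, with ties broken by a fixed order on $Y$. The rank $k_x$ is the position of $c_x$ in this order if $s_{c_x}(x)>0$, and is $\infty$ otherwise. The index is *correct* on $x$ if $k_x=1$.

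### 2.2. Performance Criteria

As in [MC07], let
$$R_k=\Pr_x[k_x\le k],\qquad MRR=E_x[1/k_x],\qquad HR=1/MRR,$$
where $x$ is a uniform training instance. The accuracy is $R_1$, and $R_1\le MRR$. Minimizing the harmonic rank $HR$ and maximizing $MRR$ have the same approximation ratios. The next lemma lets us pass between the two objectives.

**Lemma 2.1.** *From any index with mean reciprocal rank $\rho$, one can delete edges to obtain an index with accuracy at least $\rho/(2e(\lceil\log K\rceil+1))$.*

*Proof.* Choose $i$ uniformly from $\{0,\dots,\lceil\log K\rceil\}$ and put $p=2^{-i}$. Keep each category independently with probability $p$, and delete all edges into the others. Suppose $k_x=k<\infty$. If $i=\lceil\log k\rceil$, the new index is correct on $x$ with probability at least $p(1-p)^{k-1}\ge1/(2ek)$. Average over $x$. □

### 2.3. Computational Complexity

Our main result consists of the following two theorems.

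**Theorem 2.2 (hardness).** *Fix $\varepsilon>0$ and one of the following settings:*

*(a) features are Boolean, and indices have out-degree at most a fixed $d\ge1$;*

*(b) feature values are nonnegative integers, and out-degree is unrestricted.*

*There is a randomized polynomial-time reduction from 3SAT to training sets such that, with probability $1-o(1)$:*

- *if the formula is satisfiable, some index of out-degree one has $R_1\ge1-1/\log N$;*
- *otherwise, every allowed index has $R_1\le MRR\le N^{-1/2+\varepsilon}$.*

*Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither accuracy nor $HR$ can be approximated within $N^{1/2-\varepsilon}$ in randomized polynomial time, in either setting and for any $\varepsilon>0$.*

**Theorem 2.3 (algorithms).**

*(a) For Boolean features and every $d\geq 1$, a randomized polynomial-time algorithm finds, with high probability, an index of out-degree one whose accuracy is within a factor $d\,N^{1/2+o(1)}$ of the best accuracy at out-degree $d$.*

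*(b) For nonnegative rational features and unrestricted out-degree, a deterministic polynomial-time algorithm approximates accuracy within $\sqrt N$.*

*Both algorithms approximate $HR$ within a further factor $O(\log N)$.*

A deterministic reduction gives a smaller exponent, but it bounds the whole recall curve. Let $H_K=1+\frac12+\dots+\frac1K$.

**Theorem 2.4 (deterministic hardness).** *Fix $\varepsilon>0$. For nonnegative integer features, it is NP-hard to distinguish the following cases:*

- *some index of out-degree one has $R_1\ge1-1/\log N$;*
- *every index, of any out-degree, has $R_k\le(k+\varepsilon)/K$ for all $k$, and $MRR\le(H_K+\varepsilon)/K$.*

*This holds for each fixed $K\ge2$, and also on inputs with $K\ge N^{1/3-\varepsilon}$. Consequently, for every $\varepsilon>0$, accuracy and $HR$ are NP-hard to approximate within $N^{1/3-\varepsilon}$, under any out-degree bound or none.*

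Ranking all categories by frequency, without regard to the instance, gives $R_k\ge k/K$ for $k\le K$ and $MRR\ge H_K/K$. An unrestricted index can produce this ranking, so the bounds in the second case are optimal up to $\varepsilon$.

All the reductions start from the Label Cover construction in Appendix A. Appendix B proves Theorem 2.2(a). It gives each category its own block of features, and uses the out-degree bound to show that few categories can read any one block. Appendix C proves Theorems 2.4 and 2.2(b). It places instances of all $K$ categories along many short parallel segments. If the formula is unsatisfiable, no hyperplane crosses more than a few of them.

## 3. Approximation Algorithms

Let $m$ be the largest number of instances in one category. The *constant index* connects every feature to that category and is correct on $m$ instances. Let $\mathrm{OPT}_d$ be the largest number of correct instances at out-degree at most $d$.

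### 3.1. The Case of Unrestricted Out-Degree

Call $x/\|x\|_1$ the *direction* of $x$. Form a bipartite graph joining the direction of each instance to its category, and compute a maximum matching. Let its size be $t$.

Instances with the same direction receive the same ranking. So if an index is correct on instances from $t'$ different categories, the graph has a matching of size $t'$. It follows that $\mathrm{OPT}_\infty\le tm$.

For a category $c$ matched to direction $p_c$, set $w_{f,c}=2p_c[f]+2-\|p_c\|_2^2>0$. Give unmatched categories no edges. On a direction $p$, a matched category $c$ scores
$$2+\|p\|_2^2-\|p-p_c\|_2^2 .$$
Thus $c$ comes first on $p_c$, and the index is correct on at least $t$ instances. The better of this index and the constant index is correct on at least $\sqrt{\mathrm{OPT}_\infty}\ge\mathrm{OPT}_\infty/\sqrt N$ instances. This proves the accuracy claim of Theorem 2.3(b).

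### 3.2. Bounded Out-Degree

Now assume Boolean features. If $m>\sqrt N$, the constant index suffices, so assume $m\le\sqrt N$. The algorithm clusters the instances, proposes simple rules within the clusters, and implements a random subset of the rules on disjoint sets of features.

**3.2.1. Clustering.** Let $B(x,r)$ be the multiset of training instances within Hamming distance $r$ of $x$. Put
$$h=\lceil\sqrt{\log N}\,\rceil,\qquad \lambda=\lceil4\ln(8N)\rceil+8,\qquad r_i=\lceil\sqrt N\,\rceil\lambda^i .$$
Choose $r$ uniformly from $r_0,\dots,r_{h-1}$, and order the instances at random. Call $y$ a *center* if it comes first in $B(y,\lambda r/2)$. Its *cluster* is $B(y,r)$. Distinct centers are more than $\lambda r/2$ apart, so clusters are disjoint. Write $y(x)$ for the center of a clustered instance $x$.

**Lemma 3.1.** *Each instance is clustered with probability at least $1/(hN^{1/h})$.*

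*Proof.* The $h$ ratios $|B(x,r_{i+1})|/|B(x,r_i)|$ have product at most $N$. Hence one of them, say the $i$th, is at most $N^{1/h}$. Given $r=r_i$, the first instance $y$ of $B(x,\lambda r)$ lies in $B(x,r)$ with probability at least $N^{-1/h}$. In that case $B(y,\lambda r/2)\subseteq B(x,\lambda r)$, so $y$ is a center. □

**3.2.2. Choosing Rules.** A *rule* consists of a center, a category, and possibly one feature called its *trigger*. We form two plans. Each covers some clustered instances and assigns one rule to each covered instance.

- **Trigger plan.** Process the features in any order. At feature $f$, consider the uncovered clustered instances with $f\in x\setminus y(x)$. If there are any, let $\phi(f)$ be their most frequent category. Cover those of category $\phi(f)$, assigning to $x$ the rule $(y(x),\phi(f),f)$.
- **Default plan.** In each cluster, cover the instances of its $r$ most frequent categories. Assign to $x$ the rule $(y(x),c_x)$, with no trigger.

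Let $X_1$ and $X_2$ be the two covered sets. Adopt the plan that covers more, and call its covered set $X$. The rules of this plan are those assigned to members of $X$.

**Lemma 3.2.** *An index of out-degree at most $d$ is correct on at most $2(d+1)|X|$ clustered instances.*

*Proof.* First count the clustered instances $x$ for which the index has an edge $(f,c_x)$ with $f\in x\setminus y(x)$. For a fixed edge $(f,c)$, the number of such instances outside $X_1$ is at most the number covered when $f$ was processed. Summing over edges gives at most $d|X_1|$ instances outside $X_1$, and at most $(d+1)|X_1|$ in all.

Now let $x$ be any other clustered instance on which the index is correct, and put $y=y(x)$. Then $s_{c_x}(x)\le s_{c_x}(y)$. A category $b$ with no edge from $y\setminus x$ has $s_b(x)\ge s_b(y)$. If $b$ preceded $c_x$ on $y$, it would also do so on $x$, which is impossible. At most $dr$ categories have an edge from $y\setminus x$, so $c_x$ is among the first $dr+1$ categories on $y$. Within a cluster, any $dr+1$ categories contain at most $d+1$ times as many instances as the $r$ most frequent ones. There are thus at most $(d+1)|X_2|$ instances of this second kind. □

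**3.2.3. Building the Index.** Order the centers by nonincreasing number of active features. Then proceed as follows.

1. Sample each rule independently with probability $1/(8r)$. If more than $r$ are sampled, return the constant index.
2. Discard all sampled rules that share a category with another sampled rule. Since a trigger determines its category, the survivors have distinct triggers.
3. Give the survivors distinct colors from $\{1,\dots,r\}$. Color each feature that is not a survivor's trigger independently and uniformly from $\{1,\dots,r\}$.
4. For each survivor, let $A$ consist of its trigger, if any, and the features of its center that have its color. Drop the rule if $A$ is empty.
5. List the remaining sets $A_1,\dots,A_n$ in the order of their centers. Connect each feature of $A_j$ to the category of rule $j$ with weight $\beta_j/|A_j|$, where $\beta_j=1-j/((n+1)|F|)$.
6. Return the better of this index and the constant index.

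The sets $A_j$ are disjoint, so the out-degree is one. The category of rule $j$ scores $\beta_j>1-1/|F|$ if $A_j\subseteq x$, and at most $1-1/|F|$ otherwise. So if some $A_j$ is contained in $x$, the first such rule determines the top category.

**Lemma 3.3.** *Given the clustering, the returned index is correct on at least $|X|/(129r)$ instances in expectation.*

*Proof.* If the default plan was adopted, set aside the members of $X$ in the last cluster. There are at most $rm$ of them. Fix any other $x\in X$, with rule $\rho$ and center $y$.

Call a rule other than $\rho$ a *rival* if it has category $c_x$, or if it has center $y$ and either no trigger or a trigger in $x$. There are at most $m\le r$ rivals of the first kind. There are at most $r$ of the second kind: the default plan has at most $r$ rules per center, and in the trigger plan they have distinct triggers in $x\setminus y$.

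Given that $\rho$ is sampled, some rival is sampled with probability at most $1/4$. The expected number of other sampled rules is at most $N/(8r)\le r/8$, so step 1 stops with probability at most $1/8$. Hence, with probability at least $1/(16r)$, the rule $\rho$ survives step 2 and no rival is sampled. Condition on any such sample.

Since $|y\setminus x|\le r$, the set of $\rho$ is contained in $x$ with probability at least $(1-1/r)^r\ge1/4$. Every other survivor with center $y$ has a trigger outside $x$. Two kinds of failure remain.

- *The set of a rule with an earlier center $y'$ is contained in $x$.* Since $|y'|\ge|y|$, we have $|y'\setminus y|>\lambda r/4$. At most $r$ of these features lie in $x$, and at most $r$ are uncolored. So this failure has probability at most $e^{-(\lambda/4-2)}\le1/(8N)$.
- *The set of $\rho$ is empty.* This requires the default plan, so $y$ is not the last center. Comparing it with a later center gives $|y|>\lambda r/4$. The probability is again at most $1/(8N)$.

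There are at most $N$ such failure events. The index of step 5 is therefore built and correct on $x$ with probability at least $\frac1{16r}(\frac14-\frac18)=\frac1{128r}$.

The expected number of correct instances of the returned index is thus at least both $(|X|-rm)/(128r)$ and $m$. Average these two bounds with weights $128/129$ and $1/129$. □

*Proof of Theorem 2.3.* Apply Lemmas 3.1 and 3.2 to an optimal index, and then apply Lemma 3.3. The expected number of correct instances is at least
$$\frac{\mathrm{OPT}_d}{258\,(d+1)\,h\,N^{1/h}\lambda^h\lceil\sqrt N\,\rceil}=\frac{\mathrm{OPT}_d}{d\,N^{1/2+o(1)}} .$$
The number of correct instances lies between $1$ and $N$, so it reaches half its mean with probability at least $1/(2N)$. The best of $N^2$ runs gives (a). Part (b) was proved in Section 3.1. The claims for $HR$ follow from $R_1\le MRR$ and Lemma 2.1. □

## 4. Related Work and Discussion

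The closest work is [MC07], whose NP-hardness theorem is proved from Set Cover and gives no approximation gap. Index learning is developed further in [MCG09].

A two-category index is essentially a halfspace: the sign of a coefficient tells which category receives the feature's edge. Guruswami and Raghavendra [GR09] and Feldman, Gopalan, Khot and Ponnuswami [FGKP09] showed that halfspace agreement $1-\varepsilon$ is NP-hard to distinguish from $1/2+\varepsilon$. Feldman, Guruswami, Raghavendra and Wu [FGRW12] proved this even when the good hypothesis is a monomial. These results already imply hardness without an out-degree bound, and exclude a constant ratio for loss. For accuracy they exclude only ratios below 2, and we know of no stronger earlier NP-hardness factor for indices. Theorem 2.4 raises this factor to $K$ for each fixed $K$, and Theorems 2.2 and 2.3 give the exponent when $K$ may grow.

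For multiclass linear classifiers, recent work gives statistical query lower bounds under random label noise [DMRT25] and efficient agnostic algorithms under Gaussian marginals [DIM26]. Our lower bounds concern worst-case training sets and apply to all efficient algorithms, provided that they output an index.

Several of our tools come from earlier work. The encoding of Label Cover by linear equations follows Arora, Babai, Stern and Sweedyk [ABSS97], and its encoding by a monotone formula appears in [DS04]. Forcing an equation by two nearby examples with opposite labels, and amplifying a gap by linear combinations of equations, are familiar from [ABSS97, FGKP09, GR09]. Gap amplification by extractors follows Zuckerman [Zuc96]. Lemma A.2 is the symmetrization argument of [VC71]. Section 3.2 draws on random-order clustering [CKR04, MN07], greedy coverage [FNW78], coordinate sampling [IM98] and decision lists [Riv87].

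## 5. Conclusions

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, index learning has approximation exponent exactly $1/2$ for Boolean features with constant out-degree, and for nonnegative features with unrestricted out-degree. The two other combinations are not settled here. For general features with constant out-degree we have the lower bound but no matching algorithm. For Boolean features with unrestricted out-degree we have the algorithm but no matching lower bound. It is also open whether the exponent $1/2$ follows from $\mathrm P\ne\mathrm{NP}$ alone. Finally, our hard instances have many active features, so they do not conflict with the good performance on sparse text reported in [MC07].

## A. Label Cover and Sampling

Throughout the appendices, $C$ and $d$ are constants, and the input formula is sufficiently long in terms of them.

A Label Cover instance has a bipartite multigraph $(U,V,E)$, an alphabet $\Sigma$, and a nonempty partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. A *label* is a pair in $(U\cup V)\times\Sigma$. A set of labels *satisfies* $e$ if it contains $(u,\sigma)$ and $(v,\pi_e(\sigma))$ for some $\sigma$. A *cover* is a set of labels that satisfies every edge. A *labeling* is a set with exactly one label per vertex.

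We use two published results.

**Label Cover hardness** [DS14, Corollary 1.4 of the arXiv version]. *For every constant $a>0$, a 3CNF formula $\varphi$ can be mapped in polynomial time to a Label Cover instance and a polynomially bounded $n\ge\max(|\varphi|,|U\cup V|,|E|,|\Sigma|)$ with the following property. If $\varphi$ is satisfiable, some labeling is a cover. Otherwise, no labeling satisfies more than a $(\log n)^{-a}$ fraction of the edges.*

(Edge weights $p_e$ summing to one can be removed by taking $\lfloor2|E|p_e\rfloor$ copies of each edge. This at most doubles the value.)

**Extractors** [GUV09]. *There is a constant $\kappa$ such that, for powers of two $Q\ge M^2\ge 4$, there is a polynomial-time map $\mathrm{Ext}:[Q]\times[D]\to[M]$ with $D\le(\log Q)^\kappa$ and the following property. If $t$ is uniform on a set of at least $M^2$ elements and $i$ is independent and uniform on $[D]$, then $\mathrm{Ext}(t,i)$ is within total variation distance $1/16$ of uniform.*

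**Lemma A.1.** *Fix an integer $C\ge1$. From $\varphi$ one can compute in polynomial time a Label Cover instance with size bound $n$, an integer $\nu\ge n^4$, and sets of labels $Z_1,\dots,Z_Q$, where $Q=\nu^C$, such that:*

*(i) if $\varphi$ is satisfiable, some labeling is a cover and meets at most $Q/(\log\nu)^2$ of the sets;*

*(ii) otherwise, every cover meets all but at most $\nu$ of the sets.*

*Proof.* Take $a=2\kappa+7$. Let $P$ be a power of two between $(\log n)^{\kappa+3}$ and twice that number. Choose $b$ with $n\le2^b<2n$. Truncating the affine maps of $\mathbb F_{2^b}$ gives a pairwise independent family of $2^{2b}$ functions $\psi:\Sigma\to[P]$. For each edge $(u,v)$ and each $\psi$, form the *test* $\{u,v\}\times\psi^{-1}(1)$. A labeling meets at most a $2/P$ fraction of the tests.

Suppose $\varphi$ is unsatisfiable, and fix a cover. Call an edge *light* if the cover has at most $4P$ labels at each endpoint. Choosing one of the cover's labels at random at each vertex satisfies each light edge with probability at least $(4P)^{-2}$. So the fraction of light edges is at most $16P^2(\log n)^{-a}\le1/4$. For any other edge, Chebyshev's inequality shows that the cover meets at least $3/4$ of its tests. The cover therefore meets at least half of all tests.

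Add empty tests until their number $M$ reaches the next power of two. Then $n^2\le M\le8n^3$. Put $\nu=M^2$. Call a test *popular* if it equals $\mathrm{Ext}(t,i)$ for more than $8QD/M$ pairs $(t,i)$. At most $M/8$ tests are popular. Let $Z_t$ be the union of the unpopular tests among $\mathrm{Ext}(t,1),\dots,\mathrm{Ext}(t,D)$.

A labeling meets at most $(2M/P)(8QD/M)=16QD/P\le Q/(\log\nu)^2$ of the sets $Z_t$. This gives (i). In the unsatisfiable case, a cover meets at least $M/4-M/8=M/8$ unpopular tests. By the extractor property, fewer than $\nu$ values of $t$ avoid all of them. This gives (ii). □

**Lemma A.2.** *Let $K=\nu^C$, and consider a finitely supported distribution on instances with $K$ categories and at most $2\nu^2K$ features. Let $\mathcal W$ be a set of indices, each having at most $p=O(\nu^2K)$ edges and accuracy at most $\nu^{17}/K$ on the distribution. Draw $N=K^2$ independent instances. With probability $1-o(1)$, every index in $\mathcal W$ has accuracy at most $4\nu^{17}/K$ on the sample.*

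*Proof.* Put $u=4\nu^{17}K$, and draw a second independent sample of size $N$. Let $A$ and $A'$ be the numbers of correct instances of an index on the two samples. If some index has $A\ge u$, then by Markov's inequality it has $A'\le u/2$ with conditional probability at least $1/2$.

Fix the $2N$ instances. The set of edges of an index can be chosen in at most $(|F|K+1)^p$ ways. Given the edges, correctness on all instances is determined by the signs of $2NK$ linear forms in at most $p$ weights. An arrangement of $L$ hyperplanes in $\mathbb R^p$ has at most $(2L+1)^p$ sign vectors. So there are $\exp(O(\nu^2K\log\nu))$ correctness patterns.

Swap the $j$th members of the two samples with probability $1/2$, independently for each $j$. For a fixed pattern, $t=A+A'$ is constant, and $A-A'$ is a sum of at most $t$ independent signs. The event $A\ge u$, $A'\le u/2$ requires $t\ge u$ and $A-A'\ge t/3$. By Hoeffding's inequality it has probability at most $e^{-u/18}$. A union bound over the patterns completes the proof. □

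## B. Boolean Features and Bounded Out-Degree

Apply Lemma A.1 and put $K=Q=\nu^C$.

**The circuit.** Build a monotone circuit of fan-in two that accepts exactly the covers. Its inputs are the labels, and it computes
$$\bigwedge_{e=(u,v)}\ \bigvee_{\sigma\in\operatorname{dom}\pi_e}\big((u,\sigma)\wedge(v,\pi_e(\sigma))\big).$$
Let $\Omega$ be its set of nodes, including all labels, and let $o$ be its output gate. Then $|\Omega|=O(n^2)\le\nu$.

An OR gate $g$ with inputs $a,b$ gives the *implication* $(g;a,b)$. An AND gate gives the two implications $(g;a,a)$ and $(g;b,b)$. Call $A\subseteq\Omega$ *closed* if it contains $a$ or $b$ for each implication $(g;a,b)$ with $g\in A$. By induction along the circuit, the labels in a closed set containing $o$ form a cover.

**One block.** A block of features consists of $2\nu$ copies of each node. A *pattern* is a subset of the block. Its *count vector* in $\mathbb Z^\Omega$ records how many copies of each node it contains. Write $\mathbf e_g$ for the unit vectors.

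To draw a *positive* pattern, choose $t\in[K]$ uniformly, and then choose a uniform pattern $x$ with count vector
$$\nu\mathbf 1+\mathbf e_o-\sum_{g\in Z_t}\mathbf e_g .$$
The *moves* for $t$ are the vectors
$$3\mathbf e_g-\mathbf e_a-\mathbf e_b-\mathbf e_o\ \text{ for each implication }(g;a,b),\qquad \mathbf e_g-\mathbf e_o\ \text{ for each }g\in Z_t .$$
Each move has $\ell_1$ norm at most 6 and entries of absolute value at most 3. A *neighbor* of $(t,x)$ is a pattern within Hamming distance 6 of $x$ whose count vector is that of $x$ plus a move for $t$. The number of neighbors is at least 1 and at most $(2\nu^2+1)^6\le\nu^{13}$.

To draw a *negative* pattern, draw $(t,x)$ as above and output a uniform neighbor. Write $\Pr_+$ and $\Pr_-$ for the two distributions. For weights $w$ on the block, let $w(x)$ be the total weight of the pattern $x$.

**Lemma B.1.** *If $\varphi$ is satisfiable, there are weights $w\ge0$ and a number $\theta>0$ such that every negative pattern has $w(x)\le\theta$, while $\Pr_+[w(x)>\theta]\ge1-(\log\nu)^{-2}$.*

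*Proof.* Evaluate the circuit on the labeling from Lemma A.1(i). Number the nodes from 0, starting with $o$, so that each gate precedes its inputs. For the node $g$ numbered $i$, let $z_g=3^i$ if $g$ is true and $z_g=0$ otherwise. Then $z_o=1$, and $3z_g\le z_a+z_b$ for every implication.

Give each copy of $g$ weight $z_g$, and put $\theta=\nu\sum_gz_g$. A positive pattern has weight $\theta+1-\sum_{g\in Z_t}z_g$. This equals $\theta+1$ whenever the labeling misses $Z_t$. After a move of either kind, the weight is at most $\theta$. □

**Lemma B.2.** *If $\varphi$ is unsatisfiable, then for all weights $w$ and every upward-closed set $I\subseteq\mathbb R$,*
$$\Pr\nolimits_+[w(x)\in I]\le\nu^{13}\Pr\nolimits_-[w(x)\in I]+2\nu/K .$$

*Proof.* Call $(t,x)$ *stuck* if all its neighbors have weight less than $w(x)$. If it is not stuck and $w(x)\in I$, a uniform neighbor has weight in $I$ with probability at least $\nu^{-13}$. It thus suffices to show that $(t,x)$ is stuck with probability at most $2\nu/K$.

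For each node $g$, choose a median $\mu_g$ of the weights of its copies. Split the copies into $\nu$ *heavy* ones of weight at least $\mu_g$ and $\nu$ *light* ones of weight at most $\mu_g$. Call $x$ *typical* if, for every node, it omits at least three heavy copies and contains at least three light copies.

The numbers of omitted heavy copies and of contained light copies differ by at most one. So if the condition fails at $g$, the copies of $g$ in $x$ are within Hamming distance 5 of the heavy half. Given $t$, they are uniform among at least $\binom{2\nu}{\nu-1}\ge2^{\nu-1}$ subsets. Hence $x$ is atypical with probability at most $\nu(2\nu+1)^52^{1-\nu}\le1/K$.

At a typical $x$, any move $\Delta$ can be carried out by adding only heavy copies and removing only light ones. The weight then changes by at least $\langle\mu,\Delta\rangle$. So if $(t,x)$ is typical and stuck, then
$$\mu_a+\mu_b>3\mu_g-\mu_o\ \text{ for every implication }(g;a,b),\qquad \mu_g<\mu_o\ \text{ for every }g\in Z_t .$$

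Let $A=\{g:\mu_g\ge\mu_o\}$. This set contains $o$ and depends only on $w$. For $g\in A$, the first inequality gives $\mu_a+\mu_b>2\mu_o$. Thus $A$ is closed, and its labels form a cover. The second inequality says that this cover misses $Z_t$. By Lemma A.1(ii), at most $\nu$ values of $t$ occur in typical stuck pairs. The probability of being stuck is therefore at most $(\nu+1)/K$. □

*Proof of Theorem 2.2(a).* Use $K$ categories and one block per category. To draw an instance, choose its category $c$ uniformly. Put a positive pattern in block $c$ and negative patterns in all other blocks, independently. The reduction outputs $N=K^2$ independent instances. They can be sampled in polynomial time, up to negligible statistical error.

Suppose $\varphi$ is satisfiable. Connect each block to its own category with the weights of Lemma B.1. This index has out-degree one and expected error at most $(\log\nu)^{-2}$. Since $\log N=2C\log\nu$, Markov's inequality bounds its training error by $1/\log N$ with probability $1-o(1)$.

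Suppose $\varphi$ is unsatisfiable, and fix an index of out-degree at most $d$. At most $2d\nu^2$ categories have an edge from any one block. Join two distinct categories if either has an edge from the other's block. In this graph any $j$ vertices span at most $2d\nu^2j$ edges, so it has a proper coloring with at most $4d\nu^2+1\le\nu^3$ colors.

Let $\mathcal E_c$ be the event that $c$ precedes all other categories of its color. Correctness on an instance of category $c$ implies $\mathcal E_c$. Fix the patterns in all blocks except block $c$. This fixes the scores of the other categories of that color. The event $\mathcal E_c$ then says that the contribution of block $c$ to $s_c$ lies in some upward-closed set.

Let $\Pr_0$ be the distribution in which all blocks hold independent negative patterns. Applying Lemma B.2 and averaging over the other blocks gives
$$\Pr[\mathcal E_c\mid c_x=c]\le\nu^{13}\Pr\nolimits_0[\mathcal E_c]+2\nu/K .$$
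Within one color the events $\mathcal E_c$ are disjoint, so $\sum_c\Pr_0[\mathcal E_c]\le\nu^3$. The accuracy on the distribution is therefore at most $(\nu^{16}+2\nu)/K\le\nu^{17}/K$.

Each allowed index has at most $2d\nu^2K$ edges. By Lemma A.2, with probability $1-o(1)$ all of them have training accuracy at most $4\nu^{17}/K$. Deleting edges preserves the out-degree bound, so Lemma 2.1 shows that all of them have
$$MRR\le\nu^{18}/K=N^{-1/2+9/C}.$$
Take $C\ge9/\varepsilon$. The inapproximability statement follows by using this gap with $\varepsilon/2$ in place of $\varepsilon$. □

## C. Unrestricted Out-Degree

Apply Lemma A.1 with exponent $2C+3$, so that $Q=\nu^{2C+3}$. Let $K$ be any integer with $2\le K\le\nu^C$.

**Linear forms.** Consider real vectors $z$ with a coordinate $z_0$ and one coordinate for each label. The *structural forms* are
$$\sum_\tau z_{v,\tau}-z_0\quad(v\in V),\qquad z_{v,\tau}-\sum_{\sigma:\,\pi_e(\sigma)=\tau}z_{u,\sigma}\quad(e=(u,v)\in E,\ \tau\in\Sigma).$$
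If they all vanish and $z_0\ne0$, the labels with nonzero coordinates form a cover. Indeed, each $v$ has some $z_{v,\tau}\ne0$, and along each edge at $v$ some preimage of $\tau$ has a nonzero coordinate.

List the coefficient vectors of the structural forms and of the individual label coordinates as $a_1,\dots,a_\ell$. Their entries lie in $\{0,\pm1\}$, and both $\ell$ and the dimension are at most $\nu$. Let $J_t$ index all structural forms together with the coordinates in $Z_t$. Put
$$\Lambda=\nu\cdot\nu!,\qquad T=5K\Lambda\nu^2,\qquad \xi_{t,c}=c\,\mathbf e_0+\sum_{j\in J_t}T^{tj}a_j\qquad(t\in[Q],\ c\in[K]).$$
These integer vectors have polynomially many bits. We call $\xi_{t,1},\dots,\xi_{t,K}$ *segment $t$*.

**Lemma C.1.** *If $\varphi$ is unsatisfiable, every affine function $\beta+\langle z,\cdot\rangle$ has constant sign (negative, zero or positive) on each of all but at most $\nu^2$ segments.*

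*Proof.* If $z_0=0$, the function is constant on every segment. So assume $z_0\ne0$, and let
$$J=\{j:|\langle z,a_j\rangle|<|z_0|/\Lambda\}.$$

The vector $\mathbf e_0$ is not in the span of $\{a_j:j\in J\}$. Otherwise, Cramer's rule would express it through at most $\nu$ of these vectors, with coefficients of absolute value at most $\nu!$. Taking the inner product with $z$ would give $|z_0|<|z_0|$.

Hence some $z'$ with $z'_0=1$ is orthogonal to $a_j$ for all $j\in J$. If $J_t\subseteq J$, the labels in the support of $z'$ form a cover that misses $Z_t$. By Lemma A.1(ii), this happens for at most $\nu$ values of $t$. Exclude those values.

Define the terms $u_0(t)=\beta$ and $u_j(t)=T^{tj}\langle z,a_j\rangle$ for $1\le j\le\ell$. For nonzero terms with $j>j'$, the ratio $|u_j(t)/u_{j'}(t)|$ grows by a factor of at least $T>4\nu^2$ when $t$ increases by one. It thus lies in $[1/(2\nu),2\nu]$ for at most one $t$. Exclude these values as well. In all we have excluded at most $\nu+\binom{\nu+1}2\le\nu^2$ values.

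For any remaining $t$, consider the terms $u_j(t)$ with $j\in J_t\cup\{0\}$. The largest has absolute value at least $T|z_0|/\Lambda$. Each of the at most $\nu$ others is smaller by a factor exceeding $2\nu$. Their sum therefore has absolute value at least $T|z_0|/(2\Lambda)>K|z_0|$. The value of the function at $\xi_{t,c}$ is this sum plus $cz_0$, so its sign does not depend on $c$. □

*Proof of Theorem 2.4.* Let $L$ be one more than the largest absolute value of a coordinate of any $\xi_{t,c}$. For each pair $(t,c)$, create an instance of category $c$ whose feature vector consists of $K$ identical blocks $(1,\ \xi_{t,c}+L\mathbf 1)$. All feature values are positive integers, and $N=QK$.

Suppose $\varphi$ is satisfiable. Let $z$ be the indicator vector of the labeling from Lemma A.1(i), with $z_0=1$. If the labeling misses $Z_t$, then $\langle z,\xi_{t,c}\rangle=c$ for all $c$. Connect block $b$ only to category $b$, with weight vector
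$$\big(\Gamma-b^2-2bL\|z\|_1,\ \ 2bz\big),\qquad \Gamma=K^2+2KL\|z\|_1 .$$
These weights are nonnegative, and the out-degree is one. On such an instance $(t,c)$, category $b$ scores $\Gamma+c^2-(b-c)^2$, so $c$ comes first. The accuracy is at least $1-(\log\nu)^{-2}\ge1-1/\log N$.

Suppose $\varphi$ is unsatisfiable, and fix any index. Each score is an affine function of $\xi_{t,c}$. Call a pair of categories *unstable at $t$* if their relative order varies along segment $t$. By Lemma C.1, each pair is unstable at no more than $\nu^2$ values of $t$.

For a given $t$, remove one category from each unstable pair. The remaining categories have the same relative order on the whole segment. So at most $k$ of them have rank at most $k$ on their own instance of that segment. Summing over $t$ gives
$$R_k\le\frac{kQ+K^2\nu^2}{QK}\le\frac{k+1/\nu}{K}.$$
Moreover,
$$MRR=\sum_{k=1}^{K-1}\frac{R_k}{k(k+1)}+\frac{R_K}K\le\frac{H_K+1/\nu}K .$$

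This proves the gap for each fixed $K$. Taking $K=\nu^C$ gives $K=N^{C/(3C+3)}$, and this exponent tends to $1/3$ as $C$ grows. Since $H_K=O(\log N)$, the inapproximability statement follows. □

*Proof of Theorem 2.2(b).* Take $K=\nu^C$ in the preceding construction, and output $N=K^2$ independent uniform samples from its training set. In the satisfiable case, Markov's inequality applies as in Appendix B.

In the unsatisfiable case, every index has accuracy at most $2/K$ on the distribution. The blocks are identical, so adding up the weights of corresponding features gives an index with the same scores that uses only the first block. That index has at most $(\nu+1)K$ edges. Lemmas A.2 and 2.1 now show that, with probability $1-o(1)$, every index has $MRR\le\nu^{18}/K=N^{-1/2+9/C}$ on the sample. Take $C\ge9/\varepsilon$. □
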